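# LIMITS OF GLOBAL CONVERGENCE FOR FULL-STEP NEWTON METHODS IN DIRECTIONALLY SPARSE OPTIMAL CONTROL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Herzog, Stadler, and Wachsmuth proposed two semismooth Newton methods for optimal control with directional sparsity and asked which reformulation of the optimality system gives the most stable algorithm. We study this question for the heat equation and for the Poisson equation on a product domain, with at most three sparse directions and without control bounds. Fix, in dimensionless variables, any reformulation that satisfies certain consistency and monotonicity conditions. We prove that for every sufficiently small Tikhonov parameter $\alpha$ there is an open set of desired states for which full Newton steps, started at zero, stay away from the solution. For the two original methods and the Poisson equation on the unit square, this happens for all $\alpha\le 2\cdot10^{-5}$. On the other hand, a suitable average of recent linearizations converges globally and R-superlinearly, with a leading weight of order $\alpha/\|\mathcal S\|^2$. For nonincreasing weights and general control-to-state maps $\mathcal S$, this order is best possible.

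**Key words.** directional sparsity, optimal control, semismooth Newton, global convergence, counterexample

**AMS subject classifications.** 49M15, 65K10, 49J52, 49K20

## 1. Introduction.

Directional sparsity terms select actuator locations that stay fixed over the whole time horizon. They were introduced in [9] through the problem

$$\text{Minimize}\quad \frac12\|\mathcal Su-y_d\|_H^2+\frac\alpha2\|u\|_{L^2(\Omega)}^2+\beta\int_{\Omega_1}\|u(x,\cdot)\|_{L^2(\Omega_2)}\,\mathrm dx, \tag{$\mathcal P$}$$

which we consider on $\Omega=\Omega_1\times\Omega_2$, for $\alpha,\beta>0$, and without control bounds. Here $H$ is a Hilbert space and $\mathcal S\in\mathcal L(L^2(\Omega),H)$.

Two reformulations of the optimality system are derived in [9], each with its own semismooth Newton method. We call these methods I and II. Method I converges locally superlinearly [9, Thm. 3.7]. In the experiments without control bounds, method I and a modified method II converged from every initial guess that was tried, without a line search. The question of the most efficient and stable reformulation is raised in [9, sect. 6]. One may therefore hope that the local theorem becomes global for the right reformulation.

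We prove three results on this question.

- Let $\mathcal S$ belong to the heat or Poisson equation as in Example 1.1. Newton's method fails for small $\alpha$ for *every* reformulation that is regular (Definition 2.3) with a constant independent of $\alpha$. The failure occurs from $u_0=0$ and on an open set of desired states (Theorem 4.3). The result also covers a class of methods with memory.
- For the Poisson equation on the unit square, methods I and II fail for suitable desired states whenever $\alpha\le2\cdot10^{-5}$ (Proposition 4.4). This range contains the values $10^{-6}$ and $10^{-8}$ used with a different desired state in [9, Table 5.1].
- The restriction to constants independent of $\alpha$ cannot be dropped for methods with memory. Averaging the linearizations restores global convergence. Over general operators $\mathcal S$ we determine the largest admissible leading weight up to a constant factor (Theorem 5.1).

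We next discuss earlier work. For control constraints, the primal-dual active set method is a semismooth Newton method [10], and it converges globally if $\alpha$ is large relative to $\|\mathcal S\|^2$ [11]. In finite dimensions, Newton's method for the min-function can cycle for P-matrices [2] and for symmetric positive definite matrices [5]. These examples concern one reformulation, and the matrix is chosen freely. Here the reformulation ranges over a class, the PDE is prescribed, and for given small $\alpha$ only the desired state is chosen. Divergence in control problems is observed numerically in [15], and the growth of iteration counts under mesh refinement is studied in [13]. Global convergence can be enforced by a line search on the dual functional [15] or by adaptive regularization [1]. Our negative results do not concern such methods. Sums of old linearizations are familiar from the extended Kalman filter with a forgetting factor [3] and from incremental Newton methods [14]; see also [12] for Hessian averaging. We borrow this idea in section 5.

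The proof has two ingredients. The first is a ring of linear inequalities along which a pulse travels forever, provided only that the method reacts to violated inequalities and eventually releases satisfied ones. The second is particular to directional sparsity. Stripes near a single point of $\Omega_1$ can carry arbitrarily many independent profiles in $L^2(\Omega_2)$, and this allows us to build the ring inside a given PDE.

Section 2 describes the class of methods, and section 3 constructs the ring. Section 4 transfers it to $(\mathcal P)$, and section 5 treats sharpness.

**Notation.** We put $V=L^2(\Omega_2)$, denote its norm by $|\cdot|$, and identify $L^2(\Omega)$ with $L^2(\Omega_1;V)$. For sets, $|E|$ is the Lebesgue measure. We write $t_+=\max(t,0)$ and $(\nu\otimes\nu)v=\langle\nu,v\rangle\nu$. The solution of $(\mathcal P)$ is $\bar u$.

**Standing assumptions.** The set $\Omega_1\subset\mathbb R^n$ is a bounded domain, and the following hold.

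- **(S1)** $(\mathcal S^\star h)(x)=R_xh$, where $x\mapsto R_x\in\mathcal L(H,V)$ is bounded and continuous on $\Omega_1$.
- **(S2)** The space $V_0=\{\nu\in V:\ \zeta\nu\in\operatorname{ran}\mathcal S^\star\text{ for all }\zeta\in C_c^\infty(\Omega_1)\}$ is infinite-dimensional.

*Example* 1.1. Let $n\le3$ and $H=L^2(\Omega)$. Let $\mathcal S$ solve $y_t-\Delta y=u$ with $\Omega_2=(0,T)$, or $-\Delta y=u$ with a bounded domain $\Omega_2$. The Dirichlet and initial data are zero. In both cases

$$R_xh=\int_0^\infty U_t\int_{\Omega_1}k_t(x,x')\,h(x')\,\mathrm dx'\,\mathrm dt .$$

Here $k_t$ is the Dirichlet heat kernel of $\Omega_1$, and $U_t$ is a contraction on $V$, namely the left shift or the heat semigroup of $\Omega_2$. The map $x\mapsto k_t(x,\cdot)\in L^2(\Omega_1)$ is continuous, with norm at most $Ct^{-n/4}e^{-t/C}$ [6]. Dominated convergence gives (S1). Applying the adjoint differential operator to $\zeta\nu$ shows $C_c^\infty(\Omega_2)\subset V_0$, which gives (S2).

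## 2. Stripewise Newton methods.

We use the dimensionless variables

$$v=\frac\alpha\beta u,\qquad q=\frac1\beta\mathcal S^\star(y_d-\mathcal Su),\qquad \lambda=q-v .$$

By [9, Lem. 3.1], $u=\bar u$ if and only if $v=G(q)$ a.e. in $\Omega_1$, where $G(q)=(1-1/|q|)_+\,q$. Equivalently, $\lambda\in\partial|\cdot|(v)$.

### 2.1. The class of methods.

A *stripewise method* assigns to a history $(v_0,q_0),\dots,(v_k,q_k)\in V\times V$ a continuous affine map $\ell_k:V\to V$, in a measurable way. With $\ell_{k,x}$ formed from the history at $x\in\Omega_1$, the next iterate solves

$$v_{k+1}(x)=\ell_{k,x}\big(q_{k+1}(x)\big),\qquad q_{k+1}=\frac1\beta\mathcal S^\star y_d-\frac1\alpha\mathcal S^\star\mathcal Sv_{k+1}. \tag{2.1}$$

The method *fails* for $y_d$ if the iterates starting from $u_0=0$ are uniquely defined and bounded, but $\inf_k\|u_k-\bar u\|_{L^2(\Omega)}>0$. The residual $v-G(q)$ depends continuously on $u$ and vanishes at $\bar u$. A positive lower bound on its norm therefore implies the last condition.

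Let $c\in(0,1]$, and let $\omega=(\omega_j)_{j\ge0}$ be nonnegative and summable with $\bar\omega:=\max_j\omega_j\ge c$.

**Definition 2.1.** *A sequence of weights $w_k\in[0,1]$ with $w_0=0$* follows *a real sequence $(d_k)$ with tolerance $\eta>0$ if, for all $k$,*

$$w_{k+1}\ge c-\eta\quad\text{if } d_k\ge\eta,\qquad\qquad w_{k+1}\le\eta+\sum_{j\le k,\ d_j>-\eta}\omega_{k-j}. \tag{2.2}$$

Thus a clearly violated inequality $d\le0$ receives a weight of at least about $c$, and old violations are gradually forgotten.

**Definition 2.2.** *A stripewise method is* of type $(c,\omega)$ *if it has the following two properties.*

(i) *$\ell_k=0$ whenever $v_j=0$ and $|q_j|<1$ for all $j\le k$.*

(ii) *For every $\eta>0$ the following holds for all sufficiently small $\varepsilon>0$. Take any unit vector $\nu$ and any history with $v_0=0$, $v_{j+1}=\ell_j(q_{j+1})$, and $|q_j-\nu|\le\varepsilon$. Let $w_{j+1}$ be the projection of $\langle\nu,\ell_j'\nu\rangle$ onto $[0,1]$. Then*

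$$|\ell_j(\nu)|\le\eta\varepsilon,\qquad \|\ell_j'-w_{j+1}\,\nu\otimes\nu\|\le\eta, \tag{2.3}$$

*and $(w_j)$ follows $(\langle\nu,q_j-\nu\rangle/\varepsilon)$ with tolerance $\eta$.*

The behavior of the method on all other histories plays no role in sections 3 and 4.

### 2.2. Reformulations of the optimality system.

A *reformulation* is a map $\Psi:V\times V\to V$ that vanishes exactly when $v=G(q)$, together with a generalized derivative $(\Psi_v,\Psi_q)$. Newton's method for $\Psi$ is (2.1) with

$$\ell_k(q)=v_k-\xi+D(q-q_k),\qquad \xi=\Psi_v^{-1}\Psi,\qquad D=-\Psi_v^{-1}\Psi_q,$$

where $\xi$ and $D$ are evaluated at $(v_k,q_k)$.

For a unit vector $\nu$ we put $\rho=|v|+|q-\nu|$ and $r=v-G(q)$. In the next definition, Landau symbols refer to $\rho\to0$, uniformly in $\nu$.

**Definition 2.3.** *A reformulation is* regular *with constant $\gamma\in(0,1]$ if $\Psi_v$ is invertible at the points concerned and*

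- (R1) *$D=0$ at every point $(0,q)$ with $|q|<1$;*
- (R2) *$\xi=v-D(q-\nu)+o(\rho)$;*
- (R3) *$\|D\|\le1+o(1)$ and $\inf_{|e|=1}\langle De,e\rangle\ge-o(1)$;*
- (R4) *$\langle\xi,r\rangle\ge\gamma|r|^2-o(\rho^2)$ and $\gamma|\xi|\le|r|+o(\rho)$.*

Condition (R1) holds for a classical derivative, because $\Psi(0,\cdot)$ vanishes on the unit ball. Condition (R2) is Newton differentiability at $(0,\nu)$, multiplied by $\Psi_v^{-1}$. Condition (R3) says that the linearization is asymptotically monotone and nonexpansive, as $G$ is. Condition (R4) says that, for frozen $q$, the step moves $v$ toward $G(q)$ by an amount comparable to the residual.

**Lemma 2.4.** *Newton's method for a regular reformulation is of type $(\gamma,\omega)$ with $\omega_j=(1-\gamma)^j$.*

*Proof.* Property (i) follows from (R1). Consider a history as in (ii). All error terms below are uniform in the history and in $j$ as $\varepsilon\to0$.

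Suppose that $|v_j|\le2\varepsilon$. By (R2), $\ell_j(\nu')=o(\varepsilon)$ for all unit vectors $\nu'$ with $|\nu'-\nu|\le\varepsilon$. With (R3) this gives $|v_{j+1}|\le2\varepsilon$, so the bound holds for all $j$.

Taking $\nu'=\nu\cos\varepsilon+e\sin\varepsilon$ shows that $De=o(1)$ for unit vectors $e\perp\nu$. Write $D\nu=\langle\nu,D\nu\rangle\nu-te$ with such an $e$ and $t\ge0$. Testing (R3) with $a\nu+e$ gives $t\le2a+o(1)/a$ for each $a\in(0,1]$. Hence $t=o(1)$, and (2.3) follows.

Let $d_j=\langle\nu,q_j-\nu\rangle/\varepsilon$, and let $\chi_j$ be the indicator of $d_j>0$. We have $v_j=\varepsilon w_jd_j\nu+o(\varepsilon)$ and $G(q_j)=\varepsilon\chi_jd_j\nu+O(\varepsilon^2)$. At $(v_j,q_j)$ this yields

$$r=-\varepsilon Xd_j\nu+o(\varepsilon),\qquad \xi=-\varepsilon Yd_j\nu+o(\varepsilon),\qquad X:=\chi_j-w_j,\quad Y:=w_{j+1}-w_j .$$

If $|d_j|\ge\eta$, then (R4) gives $XY\ge\gamma X^2-o(1)$ and $\gamma|Y|\le|X|+o(1)$. Since $Xd_j\ge0$, these imply $Y\operatorname{sign}d_j\ge\gamma|X|-o(1)$. Consequently,

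$$w_{j+1}\ge\gamma-o(1)\ \text{ if } d_j\ge\eta,\qquad w_{j+1}\le(1-\gamma)w_j+o(1)\ \text{ if } d_j\le-\eta. \tag{2.4}$$

Iterating the second inequality back to the last index with $d_j>-\eta$, or to $w_0=0$, gives (2.2). ∎

*Example* 2.5. Consider reformulations of the form

$$\Psi=v-\big(s-\varphi(s,z)\big)\,e,\qquad s=\langle v,\lambda\rangle .$$

The functions $z(v,q)\in\mathbb R$ and $e(v,q)\in V$ are assumed to have bounded first and second derivatives for small $\rho$, with $z=1-\langle\nu,\lambda\rangle+O(\rho^2)$ and $e=\nu+O(\rho)$. The complementarity function $\varphi$ is assumed to have a generalized gradient $(a,b)\ge0$ such that

$$\varphi=as+bz=\vartheta\min(s,z),$$

where $a+b$ and $\vartheta$ lie between two positive constants. Then $\Psi_v=I-(1-a-b)\,\nu\otimes\nu+O(\rho)$ and $\Psi_q=-b\,\nu\otimes\nu+O(\rho)$. With $v^\perp=v-\langle\nu,v\rangle\nu$ we obtain

$$D=\frac{b}{a+b}\,\nu\otimes\nu+O(\rho),\qquad \xi=v^\perp+\frac{\varphi}{a+b}\,\nu+O(\rho^2),\qquad r=v^\perp+\min(s,z)\,\nu+O(\rho^2).$$

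Since $\langle\nu,q-\nu\rangle=s-z+O(\rho^2)$, conditions (R2)–(R4) hold. Condition (R1) is immediate in each of the following instances.

(a) Method I uses $\Psi=v-G(q)$. Here $\varphi=\min(s,z)$, $z=s+1-|q|$, and $e=q/|q|$.

(b) Method II uses $\max(1,|\lambda+c_1u|)\lambda-(\lambda+c_1u)$ with a parameter $c_1>0$. With $\sigma=c_1\beta/\alpha$, this equals $-\sigma\Psi$ for $\varphi=\min(s,z/\sigma)$, $z=\sigma s+1-|\lambda+\sigma v|$, and $e=\lambda$. The initial multiplier is $\lambda_0=q_0$.

(c) The Fischer–Burmeister function $\varphi=s+z-\sqrt{s^2+z^2}$ [7] has $a+b,\vartheta\in[2-\sqrt2,2+\sqrt2]$. Take $z=(1-|\lambda|^2)/2$ and $e=\lambda$. If $\Psi=0$, then $v=m\lambda$ with $m=s-\varphi\ge0$, and $\varphi=-2mz$. This forces $z\ge0$ and $mz=0$, that is, $\lambda\in\partial|\cdot|(v)$. The converse is clear.

The modification [9, (4.10)] of method II multiplies the operator $F$ of [9, (4.7)], wherever it occurs there, by $1+O(\rho)$. It also multiplies $M$ by a factor $1+O(\rho^2)$, because the angle between $\lambda$ and $\lambda+\sigma v$ is $O(\rho)$. This changes $D$ by $O(\rho)$ and $\xi$ by $O(\rho^2)$, so the modified method is covered as well.

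In (a) and (b) we have $b/(a+b)\in\{0,1\}$. By (2.4), methods I and II are therefore of type $(1,(1,0,0,\dots))$ for every $c_1>0$.

## 3. A pulse on a ring of inequalities.

Given finitely many affine functions $d_i(h)=\langle\phi_i,h\rangle+d_i(0)$, $i\in I$, on a Euclidean space, we define

$$h(w)=\operatorname*{argmin}_h\ \|h\|^2+\sum_{i\in I}w_i\,d_i(h)^2,\qquad w\in[0,1]^I .$$

The next lemma provides one system that defeats all choices of weights compatible with (2.2).

**Lemma 3.1.** *Let $(c,\omega)$ be given, and put $\Gamma=\bar\omega/c$. There exist $N\in\mathbb N$, $\eta_0\in(0,1/4]$, and finitely many nonconstant affine functions $d_i$ on $\mathbb R^{N+1}$ with*

$$\sum_i\langle\phi_i,h\rangle^2\le10^9\,\Gamma^3c^{-1}\|h\|^2 \tag{3.1}$$

*and the following property. Suppose that $(w_{k,i})_k$ follows $(d_i(h(w_k)))_k$ with tolerance $\eta_0$ for each $i$. Then for every $k$ there is an index $i$ with $d_i(h(w_k))\ge1$ and $w_{k,i}\le1/4$.*

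*Proof.* We put

$$\bar b=40\Gamma,\qquad \delta=\frac1{100\,\bar b^2},\qquad m_B=\frac{20}c,\qquad m_A=\frac{84\,\bar b}{c\,\delta}.$$

Choose $L\ge1$ with $m_B\sum_{j\ge L}\omega_j<\delta/64$, and set

$$\mu=\frac{\delta}{16\,\bar bL},\qquad\theta=\frac{\mu}{2\bar b}.$$

Choose $M>L$ with $m_A\sum_{j\ge M}\omega_j<\theta/20$, and let $N=3M$. Finally, take $\eta_0\le\theta/(2+2m_A)$ so small that $\Theta(J):=\eta_0+\sum_{j\ge J}\omega_j$ satisfies

$$m_B\Theta(L)\le\delta/64,\qquad m_A\Theta(M)\le\theta/20. \tag{3.2}$$

In particular, $\eta_0\le\Theta(L)\le c/4$.

The cells $1,\dots,N$ form a ring, and cell $0$ starts the pulse. The successor of $i$ is $i^+=i+1$ for $i<N$, and $N^+=1$. With the standard basis $e_0,\dots,e_N$ we define

$$g_0=e_1+2e_0,\qquad g_i=e_{i^+}+2e_i+\mu\sum_{j=1}^Le_{i-j}\quad(1\le i\le N),$$

where $i-j$ is read modulo $N$ in $\{1,\dots,N\}$. The matrix $(g_{l,i})$ has row sums at most $4$ and column sums at most $5$. For $z=e_0+h$ let

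$$A_i=z_i-\theta,\qquad B_i=\langle g_i,z\rangle-1\qquad(0\le i\le N).$$

The functions $d_i$ are $\sqrt{m_A}\,A_i$ and $\sqrt{m_B}\,B_i$. The left side of (3.1) is at most $(m_A+20m_B)\|h\|^2$, which proves (3.1).

The mechanism is as follows. A pulse $z\approx e_i$ violates $A_i\le0$ and $B_i\le0$. In the next step $A_i$ pushes cell $i$ down, and $B_i$ then lifts cell $i^+$. The $\mu$-terms keep the cells behind the pulse pinned until the old weights have faded.

Let $\pi(0)=0$ and $\pi(k+1)=\pi(k)^+$, and put $P_k=\{0\}\cup\{\pi(k-j):1\le j\le\min(k,L)\}$. We prove by induction that at step $k$

$$\begin{aligned}
&B_{\pi(k)}\ge\tfrac12,\qquad B_l\le-\eta_0\ \text{ for } l\ne\pi(k),\\
&A_i\ge\eta_0\ \text{ for } i\in P_k\cup\{\pi(k)\},\\
&A_{\pi(k+j)}\le-\eta_0\ \text{ for } 1\le j\le M.
\end{aligned}\tag{3.3}$$

For $k=0$ we have $z=e_0$, and (3.3) holds. Let $k\ge1$ and assume (3.3) for all earlier steps. Write $p=\pi(k)$, $p^-=\pi(k-1)$, and $P=P_k$. Neither $p$ nor $p^+$ lies in $P$.

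*First step: the weights.* Let $a_i$ be $m_A$ times the current weight of $A_i$, and let $b_i$ be $m_B$ times that of $B_i$. By (2.2), a function that was at most $-\eta_0$ during the last $J$ steps, or since the start, has weight at most $\Theta(J)$. Each $B_l$ has exceeded $-\eta_0$ only at steps that are at least $N$ apart, so its weight is at most $\bar\omega+\Theta(N)$. Since $P\subset P_{k-1}\cup\{p^-\}$, we obtain

$$b_{p^-}\ge10,\qquad b_l\le\bar b\ \text{ for all } l,\qquad a_i\ge42\,\bar b/\delta\ \text{ for } i\in P,\qquad a_p\le m_A\Theta(M)\le\delta .$$

With $f_l=-b_lB_l$, the optimality condition for $h(w_k)$ reads

$$z_i-\mathbf 1_{i=0}+a_i(z_i-\theta)=F_i:=\sum_lg_{l,i}f_l. \tag{3.4}$$

*Second step: the position of the pulse.* Let $Z=1+\max_i|z_i|$. Then $|f_l|\le4b_lZ$ and $|F_i|\le20\,\bar bZ$. For $i\in P$, equation (3.4) gives

$$|z_i|\le\theta+21\,\bar bZ/a_i\le\delta Z .$$

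Now let $i\notin P\cup\{p\}$. No $B_l$ with $l=i$ or $l^+=i$ was violated in the last $L$ steps, since otherwise $i$ would lie in $P\cup\{p\}$. Therefore

$$|z_i|\le\theta+|F_i|\le\theta+4Z\big(4m_B\Theta(L)+\mu L\bar b\big)\le\theta+\delta Z/2\le\delta Z .$$

For $i=p$ we put $b_*=\sum_{l^+=p}b_l\in[10,2\bar b]$. If $l^+=p$, then $|B_l-(z_p-1)|\le3\delta Z$. The other terms of $F_p$ amount to at most $\delta Z/2$, as above. Thus (3.4) yields

$$|(1+b_*)z_p-b_*|\le\delta Z+6\,\bar b\delta Z+\delta Z/2\le7\,\bar b\delta Z .$$

Hence $|z_p-b_*/(1+b_*)|\le\bar b\delta Z$. It follows that $Z\le2+\bar b\delta Z$, and so $Z\le3$. Altogether,

$$|z_i|\le3\delta\ \text{ for } i\ne p,\qquad 0.9\le z_p\le1-0.3/\bar b. \tag{3.5}$$

*Third step: the signs.* By (3.5),

$$\tfrac12\le B_p\le2,\qquad -2\le B_l\le z_p-1+12\delta\le-\frac1{4\bar b}\ \text{ for } l\ne p .$$

This proves the first line of (3.3). It also shows that $0\le f_l\le2b_l$ for $l\ne p$, that $f_{p^-}\ge2/\bar b$, and that $-\delta\le-2m_B\Theta(L)\le f_p\le0$.

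Clearly $A_p\ge\eta_0$. For the other cells we write (3.4) as

$$(1+a_i)A_i=\mathbf 1_{i=0}-\theta+F_i,\qquad 0\le a_i\le m_A .$$

We have $F_0=2f_0\ge0$. For $i\in P\setminus\{0\}$ we have $g_{p^-,i}\ge\mu\ge g_{p,i}$, and so $F_i\ge\mu(2/\bar b-\delta)\ge2\theta$. This proves the second line of (3.3).

Finally, let $i=\pi(k+j)$ with $1\le j\le M$, and suppose that $g_{l,i}\ne0$. Then either $l=\pi(k+j')$ with $0\le j'\le M+L$, or $l=0$ and $k+j>N$. As $N=3M$, the function $B_l$ was not violated in the last $M$ steps in either case. Hence $F_i\le10\,m_B\Theta(M)\le\theta/2$, which proves the third line.

The induction is complete. At step $k$, the function $\sqrt{m_B}\,B_{\pi(k)}$ is at least $1$, and its weight is at most $\Theta(L)\le1/4$. ∎

## 4. Failure of global convergence.

### 4.1. Reduction to linear inequalities.

Let $E_i\subset\Omega_1$ be finitely many disjoint compact sets with union $E$. Let $\nu_i\in V_0$ be unit vectors, and let $f_i\in C^\infty(\Omega_1)$. For $h\in H$ and measurable $w:E\to[0,1]$ we put

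$$d(x,h)=\langle\nu_i,R_xh\rangle+f_i(x)\quad(x\in E_i),\qquad h[w]=\operatorname*{argmin}_{h\in H}\ \|h\|_H^2+\frac1\alpha\int_Ew\,d(x,h)^2\,\mathrm dx .$$

Thus $h[w]$ is the zero of the affine map

$$h\mapsto h+\frac1\alpha\sum_i\int_{E_i}w\,d(x,h)\,R_x^\star\nu_i\,\mathrm dx, \tag{4.1}$$

whose linear part is self-adjoint and bounded below by the identity.

**Lemma 4.1.** *Consider a method of type $(c,\omega)$, and let $\eta>0$. For every sufficiently small $\varepsilon>0$ there is an open ball of desired states with the following properties. The iterates starting from $u_0=0$ are uniquely defined, and $\sup_k\|u_k\|_{L^2(\Omega)}=O(\varepsilon)$. There are measurable $w_k:E\to[0,1]$ such that, for each $x\in E_i$, the sequence $w_k(x)$ follows $d_k(x):=d(x,h[w_k])$ with tolerance $\eta$, and*

$$\big|v_k-G(q_k)-\varepsilon\big(w_kd_k-(d_k)_+\big)\nu_i\big|\le\eta\varepsilon\quad\text{at }x. \tag{4.2}$$

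*Proof.* Choose $\zeta_i\in C_c^\infty(\Omega_1)$ with disjoint supports, $0\le\zeta_i\le1$, and $\{\zeta_i=1\}=E_i$. By (S2),

$$q^\varepsilon:=\sum_i\zeta_i\,(1+\varepsilon f_i)\,\nu_i=\mathcal S^\star y^\varepsilon$$

for some $y^\varepsilon\in H$ that is affine in $\varepsilon$. We take $y_d=\beta(y^\varepsilon+\varepsilon h_0)$ with $\|h_0\|<\varepsilon$. Then

$$q_k=q^\varepsilon+\varepsilon\,\mathcal S^\star h_k,\qquad h_k:=h_0-\frac1{\alpha\varepsilon}\mathcal Sv_k .$$

Comparison with $h=0$ shows that $C_1:=1+\sup_w\|h[w]\|$ is finite. We put

$$C_2=1+C_1\sup_x\|R_x\|+\max_i\max_{\operatorname{supp}\zeta_i}|f_i|,\qquad E_i^\varepsilon=\{\zeta_i\ge1-C_2\varepsilon\}.$$

Then $|E_i^\varepsilon\setminus E_i|\to0$ as $\varepsilon\to0$.

Suppose that the iterates up to index $k$ exist and satisfy $\|h_j\|\le C_1$. Outside the sets $E_i^\varepsilon$ we have $|q_j|<1$ for all $j\le k$. By Definition 2.2(i), $v_j$ and $\ell_{j,x}$ vanish there. On $E_i^\varepsilon$ we have $|q_j-\nu_i|\le2C_2\varepsilon$, so Definition 2.2(ii) applies and provides the weights $w_{j+1}(x)$. By (2.3),

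$$\frac1\varepsilon\,\ell_{k,x}\big(q^\varepsilon(x)+\varepsilon R_xh\big)=\begin{cases}w_{k+1}(x)\,d(x,h)\,\nu_i+o(1)(1+\|h\|)&\text{on }E_i,\\ O(1+\|h\|)&\text{on }E_i^\varepsilon\setminus E_i,\end{cases} \tag{4.3}$$

uniformly in $k$, $x$, and $h_0$. The step (2.1) is equivalent to the equation

$$h-h_0+\frac1{\alpha\varepsilon}\int_{\Omega_1}R_x^\star\,\ell_{k,x}\big(q^\varepsilon(x)+\varepsilon R_xh\big)\,\mathrm dx=0$$

for $h=h_{k+1}$. Its left side is affine and differs from (4.1), with $w=w_{k+1}$, by $o(1)(1+\|h\|)$. For small $\varepsilon$, independent of $k$, it therefore has exactly one solution, and $h_{k+1}=h[w_{k+1}]+o(1)$. In particular $\|h_{k+1}\|\le C_1$, and the induction continues.

On $E_i$ we now have $\langle\nu_i,q_k-\nu_i\rangle=\varepsilon\,d(x,h_k)=\varepsilon(d_k+o(1))$. Hence $w_k$ follows $d_k$ with a tolerance that tends to zero with $\varepsilon$. Moreover, $G(q_k)=\varepsilon(d_k)_+\nu_i+o(\varepsilon)$ there. Together with (4.3), this proves (4.2) and the bound on $u_k$. ∎

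**Lemma 4.2.** *Given $(c,\omega)$, take $N$ and $\phi_i$ from Lemma 3.1. There is $\delta_0>0$, depending only on $(c,\omega)$, with the following property. Let $\mathbb R^{N+1}$ be identified isometrically with a subspace of $H$. Suppose that there are disjoint compact sets $E_i$ of positive measure and unit vectors $\nu_i\in V_0$ with*

$$\|s_iR_x^\star\nu_i-\phi_i\|_H\le\delta_0\quad\text{for all }x\in E_i,\qquad s_i:=\sqrt{|E_i|/\alpha}. \tag{4.4}$$

*Then every method of type $(c,\omega)$ fails on a nonempty open set of desired states.*

*Proof.* Extend the functions $d_i(h)=\langle\phi_i,h\rangle+d_i(0)$ to $H$, and take $f_i=d_i(0)/s_i$. Then $|s_id(x,h)-d_i(h)|\le\delta_0\|h\|$ on $E_i$.

Let $\bar w_i$ be the mean of $w$ over $E_i$. The map (4.1) differs from $h+\sum_i\bar w_id_i(h)\phi_i$ by $O(\delta_0)(1+\|h\|)$, with a constant that depends only on the $d_i$. Hence $h[w]=h(\bar w)+O(\delta_0)$. For small $\delta_0$ this gives

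$$|s_id(x,h[w])-d_i(h(\bar w))|\le\eta_0/2\qquad\text{for all } w\text{ and all } x\in E_i .$$

Apply Lemma 4.1 with $\eta\le\eta_0$ and $\eta\max_is_i\le\eta_0/2$. If $\pm d_i(h(\bar w_k))\ge\eta_0$, then $\pm d(x,h[w_k])\ge\eta$ on all of $E_i$. Averaging (2.2) over $E_i$ shows that the means $\bar w_k$ satisfy the hypothesis of Lemma 3.1.

For each $k$ we thus find $i$ with $\bar w_{k,i}\le1/4$ and $s_id(x,h[w_k])\ge1/2$ on $E_i$. By (4.2), the mean of $|v_k-G(q_k)|$ over $E_i$ is at least

$$\varepsilon\Big(\frac3{8s_i}-\eta\Big)\ge\frac{\varepsilon}{4s_i}.$$

The residuals are therefore bounded away from zero. ∎

### 4.2. The main result.

**Theorem 4.3.** *Let $\mathcal S$ satisfy* (S1) *and* (S2), *and let $(c,\omega)$ be given. There is $\alpha_0=\alpha_0(\mathcal S,c,\omega)>0$ such that, for all $\alpha\in(0,\alpha_0)$ and $\beta>0$, every stripewise method of type $(c,\omega)$ fails on a nonempty open set of desired states.*

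*In particular, this holds for Newton's method applied to any regular reformulation, with $\alpha_0$ depending only on $\mathcal S$ and $\gamma$. For methods I and II, with any $c_1>0$ and with or without the modification* [9, (4.10)], *the threshold depends only on $\mathcal S$.*

*Proof.* Fix $x_0\in\Omega_1$. For $\nu\in V_0$ choose $h$ with $\mathcal S^\star h=\zeta\nu$, where $\zeta(x_0)=1$. Then $\langle R_{x_0}^\star\nu,h\rangle=|\nu|^2$. Thus $R_{x_0}^\star$ is injective on $V_0$, and we can identify $\mathbb R^{N+1}$ isometrically with a subspace of $R_{x_0}^\star V_0$.

Write $\phi_i=s_iR_{x_0}^\star\nu_i$ with $s_i>0$ and unit vectors $\nu_i\in V_0$. By (S1), there is an open ball $U\subset\Omega_1$ around $x_0$ on which $\|s_iR_x^\star\nu_i-\phi_i\|\le\delta_0$ for all $i$. Put $\alpha_0=|U|/\sum_is_i^2$. For $\alpha<\alpha_0$, the ball contains disjoint compact sets with $|E_i|=\alpha s_i^2$, and Lemma 4.2 applies. The remaining assertions follow from Lemma 2.4 and Example 2.5. ∎

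In Example 1.1, the open set contains functions in $C_c^\infty(\Omega)$ by density.

*On the radius of local convergence.* The failing iterates are close to the solution. Comparing the costs of $\bar u$ and $0$ gives

$$\tfrac12\|\bar v\|^2\le\int_{\Omega_1}(|q_0|-1)_+\,|\bar v|\,\mathrm dx ,$$

so $\|\bar u\|=O(\varepsilon)$ in Lemma 4.1. The desired states converge as $\varepsilon\to0$. For fixed $\mathcal S$, $\beta$, and $\alpha<\alpha_0$, the radius of convergence in [9, Thm. 3.7] therefore has no positive lower bound that is locally uniform in $y_d$.

### 4.3. An explicit threshold on the unit square.

For methods I and II, the ring can be replaced by a cycle of length three, of the kind known from [2, 5]. Spreading the sets $E_i$ over all of $\Omega_1$ then gives a threshold in the range used in computations.

**Proposition 4.4.** *Let $\mathcal S=(-\Delta)^{-1}$ on $\Omega=(0,1)^2$ with Dirichlet conditions, let $0<\alpha\le2\cdot10^{-5}$, and let $\beta>0$. Then each of methods I and II, the latter with any $c_1>0$ and with or without modification, fails on a nonempty open set of desired states.*

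*Proof.* On $\mathbb R^2$ consider

$$d_1=1-3h_1+h_2,\qquad d_2=1-h_1,\qquad d_3=-3+2h_1+h_2,\qquad m=(3,60,2).$$

Let $h(w)$ minimize $\|h\|^2+\sum_im_iw_id_i(h)^2$. Direct calculation gives the following values.

| $w$ | $h(w)$ | $(d_1,d_2,d_3)$ |
|---|---|---|
| $(0,0,0)$ | $(0,0)$ | $(1,1,-3)$ |
| $(1,1,0)$ | $(249,357)/271$ | $(-119,22,42)/271$ |
| $(0,1,1)$ | $(192,126)/191$ | $(-259,-1,-63)/191$ |

The positive entries in the last column select the weights of the next row, cyclically.

Let $\psi(x)=\sqrt2\sin(\pi x)$ and $e_l=\sqrt2\sin(l\pi\,\cdot)\in V_0$. We identify $h\in\mathbb R^2$ with $\psi\,(h_1e_1+h_2e_2)\in H$. With $a_i=\nabla d_i$, define $t_i>0$ and unit vectors $\nu_i$ by

$$t_i\nu_i=\pi^2(2a_{i1}e_1+5a_{i2}e_2).$$

Then $\mathcal S(t_i\psi\nu_i)=a_i$ and $(t_1^2,t_2^2,t_3^2)=\pi^4(61,4,41)$. The numbers $\vartheta_i=\alpha m_it_i^2$ have the sum $505\pi^4\alpha<1$.

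Divide $(0,1)$ into $J$ equal open intervals, and place three disjoint closed intervals of lengths $\vartheta_i/J$ in each. Let $E_i$ be the union of those with index $i$. With $f_i=\psi\,d_i(0)/t_i$ we have

$$d(x,h)=\psi(x)\,d_i(h)/t_i\qquad\text{for } x\in E_i,\ h\in\mathbb R^2 .$$

Regard each $w$ in the table as a function that is constant on the sets $E_i$. As $J\to\infty$, the indicator of $E_i$ converges weakly to $\vartheta_i$. Since $\mathcal S$ is compact, the value of (4.1) at $h(w)$ converges in $H$ to

$$h(w)+\sum_im_iw_i\,d_i(h(w))\,a_i=0 .$$

Hence $h[w]\to h(w)$. Moreover, $\mathcal S$ maps boundedly into $H^2(0,1;V)\cap H_0^1(0,1;V)$, so $\|R_x\|\le C\psi(x)$. We can therefore fix $J$ such that $d(x,h[w])$ has the tabulated sign at every $x\in E_i$, for all three $w$.

These values are bounded away from zero on the compact set $E$, and $h[w]$ depends continuously on $w\in L^\infty(E)$. Apply Lemma 4.1 with type $(1,(1,0,0,\dots))$ and small $\eta$. By induction, the weights $w_k$ run through the three rows periodically, up to an error $\eta$. In each row, $w_id_i-(d_i)_+\ne0$ for some $i$. By (4.2), the residuals are bounded away from zero. ∎

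## 5. Sharpness: an averaged Newton method.

Let $G'$ be the generalized derivative from [9], which is zero for $|q|\le1$ and the classical derivative elsewhere. It is self-adjoint with $0\le G'\le I$. By [9, Lem. 3.2],

$$\|G(q)-G(\bar q)-G'(q)(q-\bar q)\|_{L^2(\Omega)}=o\big(\|q-\bar q\|_{L^6(\Omega_1;V)}\big). \tag{5.1}$$

For weights $\omega_0\ge\dots\ge\omega_{L-1}>0$ with sum one, the *averaged Newton method* is (2.1) with

$$\ell_k(q)=\sum_{j=0}^{\min(k,L-1)}\omega_j\big[G(q_{k-j})+G'(q_{k-j})(q-q_{k-j})\big].$$

It requires one linear solve per step and no line search. The case $L=1$ is method I.

If $|q_j-\nu|\le\varepsilon$, then the linearization at $q_j$ equals $\mathbf 1_{|q_j|>1}\langle\nu,q-\nu\rangle\nu+O(\varepsilon^2+\varepsilon|q-\nu|)$. Hence the method is of type $(\omega_0,\omega)$. By Theorem 4.3, no fixed choice of weights works for all $\alpha$.

**Theorem 5.1.** *Let $\kappa\ge1$ and $\alpha,\beta>0$.*

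(a) *Put $\tau=1/(1+\kappa)$, choose $L$ with $\delta:=(1-\tau)^L\le1/(8L+1)$, and let $\omega_j=\tau(1-\tau)^j/(1-\delta)$ for $j<L$. If $\mathcal S$ satisfies* (S1) *and $\|\mathcal S\|^2\le\kappa\alpha$, then the averaged Newton method converges to $\bar u$ for all $y_d$ and $u_0$. The convergence is R-superlinear:*

$$\|u_{k+1}-\bar u\|=o\Big(\max_{0\le j<L}\|u_{k-j}-\bar u\|\Big).$$

(b) *There is an absolute constant $C_0$ with the following property. If $\kappa\ge C_0\,\bar\omega^3/c^4$, then there is an operator $\mathcal S$ with* (S1), (S2), *and $\|\mathcal S\|^2\le\kappa\alpha$ for which every method of type $(c,\omega)$ fails on a nonempty open set of desired states.*

*Consequently, the supremum of the leading weights $\omega_0$ of averaged Newton methods that converge globally for all such $\mathcal S$ and all $y_d$ lies between $1/(1+\kappa)$ and $C_0/\kappa$.*

*Proof.* (a) Put $\mathcal B=\mathcal S/\sqrt\alpha$, $z_d=\sqrt\alpha\,y_d/\beta$, and $z_k=z_d-\mathcal Bv_k$, so that $q_k=\mathcal B^\star z_k$. As in [15], we use the dual functional

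$$\Phi(z)=\frac12\|z-z_d\|^2+\frac12\int_{\Omega_1}\big(|\mathcal B^\star z|-1\big)_+^2\,\mathrm dx .$$

Its gradient $z-z_d+\mathcal BG(\mathcal B^\star z)$ is strongly monotone, has Lipschitz constant $1/\tau$, and vanishes at $\bar z=z_d-\mathcal B\bar v$. Let

$$g_j(z)=z-z_d+\mathcal B\big[G(q_j)+G'(q_j)(\mathcal B^\star z-q_j)\big],\qquad M_k=I+\mathcal B\,\ell_k'\,\mathcal B^\star .$$

Since $I\le M_k\le\tau^{-1}I$, every step is uniquely solvable. For $k\ge L-1$ it reads $\sum_j\omega_jg_{k-j}(z_{k+1})=0$.

Let $k\ge L$. The equation of the previous step and the relation $\omega_{j+1}=(1-\tau)\omega_j$ give

$$\sum_j\omega_jg_{k-j}(z_k)=\omega_0\big(\nabla\Phi(z_k)-\delta\,g_{k-L}(z_k)\big).$$

Thus $\Delta_k=z_{k+1}-z_k$ satisfies

$$M_k\Delta_k=-\tau\big(\nabla\Phi(z_k)+e_k\big),\qquad e_k=\frac{\delta}{1-\delta}\big(\nabla\Phi(z_k)-g_{k-L}(z_k)\big). \tag{5.2}$$

We have $\|\nabla\Phi(z)-g_j(z)\|\le2\kappa\|z-z_j\|$ and $\delta/(1-\delta)\le1/(8L)$. Therefore $\|e_k\|\le(4\tau L)^{-1}\sum_{j=1}^L\|\Delta_{k-j}\|$, and

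$$\Phi(z_{k+1})-\Phi(z_k)\le-\frac{\|\Delta_k\|^2}{2\tau}+\|e_k\|\,\|\Delta_k\|\le-\frac{3\|\Delta_k\|^2}{8\tau}+\frac1{8\tau L}\sum_{j=1}^L\|\Delta_{k-j}\|^2 .$$

Summing over $k$ and using $\Phi\ge0$ shows that $\sum_k\|\Delta_k\|^2<\infty$. By (5.2), $\nabla\Phi(z_k)\to0$, and so $z_k\to\bar z$.

By (S1) and (5.1), the function $r_k=\ell_k(\bar q)-G(\bar q)$ satisfies $\|r_k\|=o(\max_{j<L}\|z_{k-j}-\bar z\|)$. The identities

$$M_k(z_{k+1}-\bar z)=-\mathcal Br_k,\qquad v_{k+1}-\bar v=\ell_k'\mathcal B^\star(z_{k+1}-\bar z)+r_k$$

give $\|v_{k+1}-\bar v\|\le(1+\kappa)\|r_k\|$. This proves the convergence of the controls. Since $\|z_j-\bar z\|\le\sqrt\kappa\,\|v_j-\bar v\|$, it also proves the rate.

(b) Let $\mathcal S_0:L^2(\Omega)\to H_0$ be any operator with (S1) and (S2), and let $\nu$ be a unit vector in its space $V_0$. Choose disjoint closed balls $E_i\subset\Omega_1$ and functions $\chi_i\in C_c^\infty(\Omega_1)$ with disjoint supports, $\chi_i=1$ on $E_i$, and $\int\chi_i^2\le2|E_i|$. On $H=\mathbb R^{N+1}\times H_0$ define

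$$\mathcal S^\star(h,h')=\sum_i\sqrt{\alpha/|E_i|}\;\langle\phi_i,h\rangle\,\chi_i\,\nu+t\,\mathcal S_0^\star h',\qquad t>0 .$$

This operator satisfies (S1) and (S2), and (4.4) holds for small $t$. By (3.1),

$$\|\mathcal S\|^2\le2\cdot10^9\,\alpha\,\bar\omega^3c^{-4}+t^2\|\mathcal S_0\|^2 .$$

Lemma 4.2 proves (b) with $C_0=3\cdot10^9$. For an averaged method we have $\bar\omega=c=\omega_0$, which gives the last assertion. ∎

## 6. Conclusion and discussion.

For the heat and Poisson equations of Example 1.1, the local convergence theorem of [9] cannot be made global for all $\alpha$. Passing to another regular reformulation with a fixed constant does not change this. Within the class of Definition 2.2, global convergence for small $\alpha$ requires a type that changes with $\alpha$, and the averaged Newton method shows that such a choice can succeed.

Several questions remain. The order $\alpha/\|\mathcal S\|^2$ in Theorem 5.1 is sharp over general operators, but we have not shown that it is sharp for a fixed PDE. Theorem 4.3 does not decide the case of reformulations whose constant $\gamma$ tends to zero with $\alpha$. Finally, the embedding in section 4 uses the infinitely many profiles available on a stripe, so it does not apply to the undirected $L^1$-problems of [4, 8].
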